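\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jump}{\emptyset'}
\DeclareMathOperator{\Dom}{dom}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\begin{document}

\begin{center}
{\Large\textbf{The threshold of monotonicity in the characterizations\\
of partial randomness for a recursively enumerable real}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Let $T$ be a computable real with $0<T<1$. Tadaki characterized the $T$-random reals among the limits of computable, increasing sequences of rationals. One consequence is that they all compute the halting problem. We determine how far the sequence may depart from being increasing. Charge $h(x)$ for each downward step of size $x$, where $h$ is computable and nondecreasing, and require the total charge to be finite. Let $L$ be the lower limit of $h(x)/x^T$ as $x\to0$. If $L=\infty$, every $T$-random limit is still recursively enumerable. If $0<L<\infty$, every $T$-random limit is Turing complete, but it need not be recursively enumerable or weak truth-table complete. If $L=0$, some $T$-random limit is low, is a difference of two recursively enumerable reals, and computes no real whose program-size complexity stays above $Tn$ plus an unbounded computable function. Thus the threshold is Tadaki's notion of $T$-convergence, applied to the downward steps alone.
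\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}: partial randomness, recursively enumerable real, $T$-convergence, weakly computable real, randomness extraction, Chaitin's $\Omega$ number
\end{quotation}

\section{Introduction}

The limit of a computable, increasing sequence of rationals is said to be \textit{recursively enumerable} (r.e.). For computable $T\in(0,1]$, Tadaki \cite{T08} gave nine equivalent characterizations of $T$-randomness for an r.e.\ real. They rest on the notion of \textit{$T$-convergence}, which asks that the $T$-th powers of the steps of the sequence have a finite sum. An r.e.\ real is $T$-random exactly when it dominates every $T$-convergent r.e.\ real. It then computes the halting problem, and hence a fully random real.

We ask how much of this survives when the sequence may sometimes go down. For $T=1$, Rettinger and Zheng \cite{RZ05} showed that downward steps with a finite sum give nothing new: a random limit is r.e.\ or is the negative of an r.e.\ real. For $T<1$, with no restriction on the steps, Miller \cite{M11} showed that a partially random limit need not compute anything of higher dimension.

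Theorem \ref{main}, our main result, locates the transition for computable $T\in(0,1)$ and covers every computable, nondecreasing way of charging for downward steps. If the charge for a small step $x$ is much larger than $x^T$, Tadaki's theorem applies unchanged. At the charge $x^T$ itself, Turing completeness survives, but recursive enumerability and weak truth-table completeness are lost. If the charge drops below every multiple of $x^T$, however slowly and at however few scales, Turing completeness is lost too, and so is the ability to extract an unbounded computable amount of extra randomness.

Section \ref{prelim} fixes notation and Section \ref{previous} recalls the earlier work. Section \ref{new} states the main result, and Section \ref{proofs} proves the theorems on which it depends. Section \ref{differences} applies them to differences such as $\beta-\Omega_V(T)$. Section \ref{conclusion} discusses what cannot be strengthened and what remains open.

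\section{Preliminaries}\label{prelim}

Throughout, $T$ is a computable real with $0<T<1$, and
\[
 A=\frac1{1-2^{-T}}+\frac1{1-2^{T-1}}.
\]

\subsection{Basic notation}

Strings are binary, $\lambda$ is the empty string, and $\sigma\preceq\tau$ means that $\tau$ extends $\sigma$ (possibly $\tau=\sigma$). Incomparable strings are ordered from left to right lexicographically. We write $[\sigma]$ for the set of infinite sequences extending $\sigma$, and $[G]=\bigcup_{\sigma\in G}[\sigma]$. Put
\[
 w(\sigma)=2^{-T\abs\sigma},\qquad w(G)=\sum_{\sigma\in G}w(\sigma).
\]
A \textit{measure} is a finite Borel measure $\mu$ on the infinite sequences. Its total mass is $\norm\mu$, and $\mu(\sigma)$ abbreviates $\mu([\sigma])$. The uniform probability measure on $[\sigma]$ is $\Lambda_\sigma$.

A real $\alpha$ is identified with the binary expansion of $\alpha\bmod1$, whose first $n$ bits are written $\alpha_n$. A rational within $O(2^{-n})$ of $\alpha$ determines $\alpha_n$ up to $O(1)$ possibilities. In the definition of an r.e.\ real, ``increasing'' may be replaced by ``nondecreasing''. A difference of two r.e.\ reals is called \textit{weakly computable} \cite{AWZ00}.

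The halting problem is $\jump$, and $\alpha$ is \textit{low} if its jump is computable from $\jump$. For an oracle machine $\Phi$ and a finite or infinite oracle $\rho$, we write $\Phi(\rho)$ for the finite or infinite output produced without reading beyond $\rho$. A real $\alpha$ \textit{wtt-computes} $y$ if $y_m\preceq\Phi(\alpha_{u(m)})$ for all $m$, for some $\Phi$ and some total recursive $u$. We use \textit{Turing complete} and \textit{wtt-complete} for a real that computes, respectively wtt-computes, $\jump$.

\subsection{Algorithmic information theory}

Fix an optimal prefix-free computer $U$, and let $H$ be the associated program-size complexity. We use the following facts \cite{C75}. First, $\sum_x2^{-H(x)}\le1$. Second, $H(x)\le2\abs x+O(1)$. Third, if $r\ge0$ is lower-computable and $\sum_xr(x)<\infty$, then $H(x)\le-\log_2r(x)+O(1)$.

\subsection{Partial randomness}

A real $\alpha$ is \textit{$T$-random} if $H(\alpha_n)\ge Tn-O(1)$. This is the weak Chaitin $T$-randomness of \cite{T02}, where it is shown to coincide with Martin-L\"of $T$-randomness. An r.e.\ real is \textit{$T$-convergent} if it is the limit of a computable, increasing sequence $\{g_s\}$ of rationals with $\sum_s(g_{s+1}-g_s)^T<\infty$.

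For an optimal computer $V$ and a computable $S\in(0,1]$, put $\Omega_V(S)=\sum_{p\in\Dom V}2^{-\abs p/S}$. This real is r.e., $S$-random and $S$-convergent, and the complexity of its first $n$ bits is $Sn+o(n)$ \cite{T02,T08}.

\section{Previous results on r.e.\ reals and on extraction}\label{previous}

We need three of the nine conditions of \cite[Theorem 4.6]{T08}. That theorem extends the work of Solovay, of Calude, Hertling, Khoussainov and Wang \cite{CHKW01}, and of Ku\v{c}era and Slaman \cite{KS01} on the case $T=1$.

\begin{theorem}[Tadaki \cite{T08}]\label{tadaki}
For an r.e.\ real $\alpha\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item $\alpha$ is $T$-random.
\item For each $T$-convergent r.e.\ real $\gamma>0$ there are a rational $q>0$ and an r.e.\ real $\beta\ge0$ with $\alpha=\beta+q\gamma$.
\item $\alpha=\beta+\Omega_V(T)$ for some optimal computer $V$ and some r.e.\ real $\beta\ge0$.\qed
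\end{enumerate}
\end{theorem}

\begin{corollary}\label{recomplete}
Every $T$-random r.e.\ real $\alpha$ wtt-computes $\jump$, and hence $\Omega_U(1)$.
\end{corollary}

\begin{proof}
We may assume that $0<\alpha<1$. Apply (ii) to $\gamma=\sum_{k\in\jump}2^{-k}$. Then $\alpha$ has an increasing approximation that rises by at least $q2^{-k}$ when $k$ enters $\jump$. From $k+O(1)$ bits of $\alpha$ we find a stage after which this cannot happen. Finally, $\jump$ wtt-computes every r.e.\ real.
\end{proof}

\begin{theorem}[Rettinger and Zheng \cite{RZ05}]\label{rz}
If $\alpha$ is weakly computable and Martin-L\"of random, then $\alpha$ or $-\alpha$ is r.e.\qed
\end{theorem}

The known examples in the opposite direction are these. Nies and Reimann \cite{NR08} constructed, for each rational $T$, a real of effective dimension $T$ that wtt-computes no real of higher dimension. Miller \cite{M11} constructed a $\jump$-computable real of dimension $1/2$ that computes no real of higher dimension. Hudelson \cite{H14} refined Miller's theorem. In the linear case his result gives a $T$-random real that computes no $y$ with $H(y_n)\ge Tn+2\log_2n-O(1)$ for all $n$. To our knowledge, none of these examples comes with an approximation whose downward steps are controlled.

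\section{New results on reals that are almost r.e.}\label{new}

\begin{definition}[r.e.\ up to a gauge]
A \textit{gauge} is a nondecreasing function $h\colon[0,\infty)\to[0,\infty)$ with $h(0)=0$ whose values at rational points are uniformly computable. Put
\[
 L(h)=\liminf_{x\downarrow0}\frac{h(x)}{x^T}.
\]
The \textit{falls} of a sequence $\{a_s\}$ are the numbers $d_s=\max\{a_s-a_{s+1},0\}$. A real is \textit{r.e.\ up to $h$} if it is the limit of a computable sequence of rationals whose falls satisfy $\sum_sh(d_s)<\infty$.\qed
\end{definition}

No restriction is placed on the upward steps. An r.e.\ real is r.e.\ up to every gauge. For $h(x)=x$ we obtain the weakly computable reals.

\begin{definition}[$T$-surplus]
A real $y$ has a \textit{$T$-surplus} if there is an increasing total recursive function $f$ such that $H(y_{f(k)})\ge Tf(k)+k$ for all $k\in\N$.\qed
\end{definition}

If $H(y_n)\ge Tn+g(n)-O(1)$ for a computable function $g$ that is unbounded above, then $y$ has a $T$-surplus. In particular, so does every real with $\liminf_nH(y_n)/n>T$, and so does $\Omega_U(1)$.

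\begin{theorem}[main result]\label{main}
Let $T$ be computable with $0<T<1$, and let $h$ be a gauge. Let $\mathcal C$ be the class of $T$-random reals that are r.e.\ up to $h$.
\begin{enumerate}
\item If $L(h)=\infty$, then every member of $\mathcal C$ is r.e.
\item If $0<L(h)<\infty$, then every member of $\mathcal C$ is Turing equivalent to $\jump$. However, $\mathcal C$ contains a weakly computable real that wtt-computes no real with a $T$-surplus. This real is neither wtt-complete nor r.e.
\item If $L(h)=0$, then $\mathcal C$ contains a weakly computable real that is low and computes no real with a $T$-surplus.
\end{enumerate}
\end{theorem}

Thus Theorem \ref{tadaki} extends to reals that are r.e.\ up to $h$ precisely when $L(h)=\infty$. Case (ii) differs from what happens at $T=1$, where Theorem \ref{rz} gives wtt-completeness at the critical gauge $h(x)=x$.

The proof uses Theorems \ref{positive}, \ref{turing} and \ref{wtt} of the next section.

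\begin{proof}[Proof of Theorem \ref{main}]
The assertions about all members of $\mathcal C$ are Theorem \ref{positive}. For the examples, note that monotonicity of $h$ gives
\[
 \liminf_{n\to\infty}2^{Tn}h(2^{-n})\le2^TL(h).
\]

If $L(h)<\infty$, we can therefore find an infinite recursive set $N$ on which $2^{Tn}h(2^{-n})$ is bounded. Theorem \ref{wtt}, applied to $N$, gives a $T$-random real whose falls satisfy $\sum h(d_s)<\infty$ and $\sum d_s<\infty$, and which wtt-computes no real with a $T$-surplus. By Corollary \ref{recomplete} it is neither wtt-complete nor r.e.

If $L(h)=0$, compute an increasing sequence $n_k$ with $2^{Tn_k}h(2^{-n_k})<2^{-k}$. Apply Theorem \ref{turing} to $N=\{n_k\mid k\in\N\}$. The falls satisfy $\sum h(d_s)\le C\sum_k2^{-k}$ and $\sum d_s\le C\sum_n2^{-(1-T)n}$.

In both cases $\sum d_s$ and $\alpha+\sum d_s$ are r.e., so the real $\alpha$ obtained is weakly computable.
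\end{proof}

\begin{corollary}\label{iff}
Let $h$ be a gauge. The following are equivalent.
\begin{enumerate}
\item There is $c>0$ such that $h(x)\ge cx^T$ for all small $x$.
\item Every $T$-random real that is r.e.\ up to $h$ is Turing complete.
\item Every such real computes a Martin-L\"of random real.
\item Every such real computes a real with a $T$-surplus.\qed
\end{enumerate}
\end{corollary}

\section{The completion of the proof}\label{proofs}

\subsection{Falls that do no harm}

The first lemma is known; see Calude, Hay and Stephan \cite{CHS11} and Tadaki \cite{T11}. We include its short proof.

\begin{lemma}\label{strict}
If $\gamma$ is a $T$-convergent r.e.\ real, then $H(\gamma_n)\le Tn+O(1)$.
\end{lemma}

\begin{proof}
Let $\{g_s\}$ be a $T$-convergent approximation, and put $e_s=g_{s+1}-g_s$. Let $N_n$ be the number of values taken by $\lfloor2^ng_s\rfloor$ as $s$ varies. In passing from one of these values to the next but one, $g_s$ rises by more than $2^{-n}$. Hence $N_n\le2+2\sum_s\min\{1,2^ne_s\}$. Summing two geometric series gives $\sum_n2^{-Tn}\min\{1,2^nx\}\le Ax^T$ for $x>0$. Therefore $\sum_nN_n2^{-Tn}<\infty$, and $H((g_s)_n)\le Tn+O(1)$ uniformly in $s$. Now take $s$ with $\gamma-g_s<2^{-n}$.
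\end{proof}

The next lemma starts from the observation behind Theorem \ref{rz}, that an approximation to a real which is not r.e.\ must overshoot infinitely often.

\begin{lemma}\label{overshoot}
Let $\{a_s\}$ be a computable sequence of rationals, with falls $d_s$, whose limit $\alpha$ is not r.e. Let $\{g_s\}$ be a computable, increasing sequence of rationals with limit $\gamma$. There is a constant $c$ with the following property. If $k\in\N$ and $d_s\le2^{-k}(g_{s+1}-g_s)$ for all large $s$, then
\[
 H(\alpha_{n+k})\le H(\gamma_n)+2\log_2(k+1)+c
\]
for infinitely many $n$.
\end{lemma}

\begin{proof}
We have $a_s>\alpha$ for infinitely many $s$, since otherwise $\alpha$ is the supremum of a tail of $\{a_s\}$ and is r.e. Take a large such $s$, and put $r=\gamma-g_s$. The falls from stage $s$ on total at most $2^{-k}r$. So for every $t\ge s$,
\[
 \alpha-2^{-k}r<a_s-2^{-k}r\le a_t\le\alpha+2^{-k}r .
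\]
Choose $n$ with $2^{1-n}\le r<2^{2-n}$. From $\gamma_n$ we can compute a $t$ with $\gamma-g_t<2^{1-n}$. Then $t>s$, so $\abs{a_t-\alpha}<2^{2-n-k}$. Thus $\gamma_n$, $k$ and $O(1)$ further bits determine $\alpha_{n+k}$. Finally, $n\to\infty$ as $s\to\infty$.
\end{proof}

In the following proof, the device of acting when a number enters $\jump$ is the one used by Franklin and Ng \cite{FN11}.

\begin{lemma}\label{touch}
If $\alpha$ is $T$-random and $\liminf_n(H(\alpha_n)-Tn)<\infty$, then $\alpha$ computes $\jump$.
\end{lemma}

\begin{proof}
Choose $c\in\N$ so that the r.e.\ set $B=\{x\mid H(x)<T\abs x+c\}$ contains infinitely many prefixes of $\alpha$. We have $w(B)\le2^c$. Let $B_s$ be the finite part enumerated by stage $s$. Let $B_s^j$ consist of the members of $B_s$ that have exactly $j$ proper prefixes in $B_s$.

If $k$ enters $\jump$ at stage $s$, find $j<4^k$ with $w(B_s^j)<2^{c+1}4^{-k}$, and put $G_k=B_s^j$. Otherwise $G_k$ is empty. Since $\sum_k2^kw(G_k)<\infty$, every $x\in G_k$ satisfies $H(x)\le T\abs x-k+O(1)$. So for large $k$, no prefix of $\alpha$ lies in $G_k$.

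With oracle $\alpha$, find a stage $t$ at which $B_t$ contains $4^k$ prefixes of $\alpha$. For $s\ge t$ and $j<4^k$, the set $B_s^j$ contains a prefix of $\alpha$. Hence a large $k$ cannot enter $\jump$ at any stage $s\ge t$.
\end{proof}

\begin{theorem}\label{positive}
Let $\alpha$ be $T$-random and r.e.\ up to $h$. If $L(h)>0$, then $\alpha$ is Turing equivalent to $\jump$. If $L(h)=\infty$, then $\alpha$ is r.e.
\end{theorem}

\begin{proof}
As the limit of a computable sequence, $\alpha$ is computable from $\jump$. By Corollary \ref{recomplete} we may assume that $\alpha$ is not r.e. Let $d_s$ be the falls of an approximation with $\sum h(d_s)<\infty$. Note that $d_s\to0$. Compute rationals $e_s$ with
\[
 h(d_s)^{1/T}<e_s<h(d_s)^{1/T}+2^{-s}.
\]
Then $\sum e_s^T<\infty$, so $\gamma=\sum e_s$ is $T$-convergent.

If $L(h)>0$, there is an integer $C$ with $d_s\le Ce_s$ for all large $s$. Apply Lemmas \ref{strict} and \ref{overshoot} to $C\gamma$, with $k=0$. They give $H(\alpha_n)\le Tn+O(1)$ for infinitely many $n$, and Lemma \ref{touch} shows that $\alpha$ computes $\jump$.

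If $L(h)=\infty$, then for every $k$ we have $d_s\le2^{-k}e_s$ for all large $s$. The same two lemmas give, for every $k$, an $n$ with
\[
 H(\alpha_{n+k})\le T(n+k)-Tk+2\log_2(k+1)+O(1),
\]
where the constant does not depend on $k$. This contradicts $T$-randomness.
\end{proof}

\subsection{Short lists of outputs}

Both examples use the alternative that underlies \cite{NR08,M11}: either prevent a computation from converging, or confine its output to a short list. The difficulty here is that each change of mind may cost a fall. The next lemma finds the whole list at once, so that a single fall suffices.

Let $F$ be a finite set of extensions of a string $I$. A \textit{cover} of $F$ is a set $G$ of extensions of $I$ that contains a prefix of each member of $F$. Let $W_I(F)$ be the minimum of $w(G)/w(I)$ over all covers. Only finitely many covers need be considered, so $W_I(F)$ is computable from $I$ and $F$. Also $W_I(F)\le1$.

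\begin{lemma}\label{list}
Let $0<a\le1$ and $0<\kappa<a/(8A)$. Let $E$ be a finite prefix-free set of extensions of $I$, and let $\chi\colon E\to\{0,1\}^m$. Suppose that some measure $\mu$ concentrated on $[E]$ satisfies $\norm\mu\ge a$ and
\begin{equation}\label{spread}
 \mu(I\rho)\le2^{-\abs\rho}\quad(\abs\rho\le m),\qquad
 \mu(I\rho)\le2^{-m-T(\abs\rho-m)}\quad(\abs\rho\ge m).
\end{equation}
Then there is $R\subseteq\{0,1\}^m$ with
\begin{equation}\label{short}
 \#R<2^{Tm}/\kappa\qquad\text{and}\qquad W_I(\chi^{-1}(R))>\kappa .
\end{equation}
\end{lemma}

\begin{proof}
We use a second moment argument. We may assume that $I=\lambda$. For each $y\in\{0,1\}^m$, divide the restriction of $\mu$ to $[\chi^{-1}(y)]$ into the least possible number of equal parts of mass at most $2^{-m}$. Since $\norm\mu\le1$, this writes $\mu$ as a sum of at most $2^{m+1}$ pieces $\mu_i$, each belonging to one value $y$.

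Select the pieces independently, each with probability $\pi=2^{-(1-T)m}$. Let $Z$ be the number selected, and let $R$ be the set of their values $y$. Let $\nu$ be $\pi^{-1}$ times the sum of the selected pieces. Then
\[
 \#R\le Z,\qquad \E Z\le2^{Tm+1},\qquad \E\norm\nu=\norm\mu .
\]

If $\abs\tau\ge m$, then \eqref{spread} gives $\nu(\tau)\le\mu(\tau)/\pi\le w(\tau)$. If $\abs\tau<m$, then
\[
 \E\,\nu(\tau)^2\le\mu(\tau)^2+\pi^{-1}\sum_i\mu_i(\tau)^2
 \le\mu(\tau)\bigl(2^{-\abs\tau}+2^{-Tm}\bigr).
\]
So $Q=\sum_{\abs\tau<m}\nu(\tau)^2/w(\tau)$ satisfies
\[
 \E Q\le\norm\mu\sum_{j<m}\bigl(2^{-(1-T)j}+2^{-T(m-j)}\bigr)\le A\norm\mu .
\]
Consequently, for some outcome,
\[
 \norm\nu-\frac Q{4A}-\frac{\norm\mu\,Z}{2^{Tm+3}}\ge\frac{\norm\mu}2 .
\]

Let $G$ cover $\chi^{-1}(R)$. For the strings $\tau\in G$ of length less than $m$, use the inequality $\nu(\tau)\le Aw(\tau)+\nu(\tau)^2/(4Aw(\tau))$. This gives
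\[
 \norm\nu\le\sum_{\tau\in G}\nu(\tau)\le Aw(G)+\frac Q{4A}.
\]
Therefore $W=W_\lambda(\chi^{-1}(R))$ satisfies $AW\ge a/2+aZ/2^{Tm+3}$. Hence $W\ge a/(2A)$. Since $W\le1$, we also get $Z\le8A2^{Tm}/a$.
\end{proof}

For a fixed rational $\kappa$, call a set $R$ satisfying \eqref{short} a \textit{short list} for $(I,E,\chi)$. This property is r.e., so a short list can be found whenever one exists.

\subsection{A scheme for the two constructions}

Fix an infinite recursive set $N$ of positive integers, called \textit{levels}. Effectively list all triples $(\Phi_e,f_e,u_e)$ consisting of an oracle machine and two partial recursive functions, each triple infinitely often. Each construction will specify the following data.

\begin{itemize}
\item \textit{Conditions} $p$, coded by natural numbers, each with a string $\sigma(p)$ called its \textit{stem}. There is an initial condition $p_0$ with stem $\lambda$. For $\tau\succeq\sigma(p)$ there is a condition $p[\tau]$ with stem $\tau$, obtained effectively.
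\item A constant $d\ge1$ and, for $n\ge\abs{\sigma(p)}+d$, uniformly r.e.\ sets $D(p,n)$ of strings of length at most $n$. The extensions of $\sigma(p)$ of length $n$ are the \textit{blocks}. A block is \textit{spoiled} if it has a prefix in $D(p,n)$.
\item \textit{Parameters}, which are partial recursive functions of $e$ and $n$.
\item A \textit{routine}. Given $p$, $e$, $n$, the parameters and a block $I$, it announces conditions whose stems extend $I$. It does so in at most two \textit{passes}. The stems in one pass are finite in number, pairwise incomparable, and announced from left to right.
\end{itemize}

The \textit{strategy} $(p,e,n)$ enumerates $D(p,n)$ and computes the parameters. In parallel, it visits the blocks from left to right.

\begin{itemize}
\item In the first block, and in any block $I$ entered before the parameters converge, it announces $p[I]$ at once. It moves on when $I$ is found to be spoiled or the parameters have converged.
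\item In any other block $I$, it runs the routine for as long as $I$ has not been found to be spoiled. When that is found, and only then, it moves on.
\end{itemize}

After the last block it does nothing more. So a strategy makes finitely many announcements. Each new stem lies to the right of the previous one, except perhaps at the start of a second pass. We call the start of a second pass a \textit{return}. At a return, the old and new stems extend the same block. Between two returns a new string must enter $D(p,n)$, so
\begin{equation}\label{returns}
 \text{the strategy $(p,e,n)$ makes at most $1+\#D(p,n)$ returns.}
\end{equation}

We combine the strategies by finite injury. At each stage there is a finite list $\mathcal S_0,\dots,\mathcal S_{k-1}$ of running strategies, initially empty. Run each for one step. If some of them announce new conditions, take the first that does, and discard all strategies after it in the list. Otherwise append $\mathcal S_k=(p,k,n)$, where $p$ is the latest condition of $\mathcal S_{k-1}$, or $p_0$ if $k=0$. Here $n\in N$ is larger than all levels used before, and $n\ge\abs{\sigma(p)}+d$. At the end of stage $s$, let $a_s=0.\sigma$, where $\sigma$ is the latest stem of the last strategy in the list.

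\begin{lemma}\label{scheme}
The construction has the following properties.
\begin{enumerate}
\item Each $\mathcal S_e$ settles on a permanent strategy $(p_e,e,n_e)$, with $n_e\ge e$, whose last announcement is $p_{e+1}$. These data are computable from $\jump$. The stems $\sigma(p_e)$ are prefixes of one infinite sequence $X$, and $a_s\to0.X$.
\item Every nonzero fall of $\{a_s\}$ is caused by a return of a strategy of some level $n$, and has size at most $2^{-n}$. No level is used by two strategies.
\item Suppose that $(p_e,e,n_e)$ has at least two unspoiled blocks. If its parameters diverge, then $p_{e+1}=p_e[I]$ for an unspoiled block $I$. If they converge, then the strategy runs the routine without interruption in an unspoiled block.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction on $e$. Each strategy makes finitely many announcements, and $\jump$ can tell whether a further one will come.

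For (ii), appending a strategy extends the last stem, so it does not decrease $a_s$. Neither does a move to the right by $\mathcal S_e$, because the old last stem extends the old stem of $\mathcal S_e$. At a return, the old and new last stems share their first $n$ bits.

For (iii), every spoiled block is eventually left. An unspoiled block is left only because the parameters have converged, and this happens at most once.
\end{proof}

In both constructions the routine attaches short lists to certain strings $J$, and no string ever receives two lists. Moreover, a list attached to $J$ by a strategy with index $e$ consists of strings of length $m=f_e(3\abs J)$. A member $y$ of the list is determined by $J$ and its position in the list, by simulating the construction. Hence $H(y)\le2\abs J+Tm+O(1)$, with one constant for the whole construction. For long $J$ this gives
\begin{equation}\label{compress}
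 H(y)<Tf_e(k)+k,\qquad\text{where }k=3\abs J .
\end{equation}
So $f_e$ does not witness a $T$-surplus for any real extending $y$.

\subsection{The example below the threshold}

Given a measure $M$ and $\theta>0$, say that $\tau\succeq\sigma$ is \textit{$\theta$-clear above $\sigma$} if $M(\tau)\le\theta w(\tau)$ and $M(\rho)\le w(\rho)$ whenever $\sigma\preceq\rho\preceq\tau$.

\begin{lemma}\label{clear}
Suppose that $M(\sigma)\le w(\sigma)/4$ and $2^{-(1-T)l}\le\theta$. Then at least half of the extensions of $\sigma$ of length $\abs\sigma+l$ are $\theta$-clear above $\sigma$.
\end{lemma}

\begin{proof}
The minimal $\rho\succeq\sigma$ with $M(\rho)>w(\rho)$ form a prefix-free set $G$, and
\[
 \Lambda_\sigma([G])\le w(G)/w(\sigma)\le M(\sigma)/w(\sigma)\le1/4 .
\]
The number of extensions $\tau$ of the given length with $M(\tau)>\theta w(\tau)$ is at most $2^{Tl}/(4\theta)\le2^l/4$.
\end{proof}

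\begin{theorem}\label{turing}
Let $N$ be an infinite recursive set. There is a low $T$-random real $\alpha\in(0,1)$ that computes no real with a $T$-surplus and has a computable rational approximation with the following property. Each nonzero fall is effectively assigned a level $n\in N$ and has size at most $2^{-n}$. For some constant $C$, at most $C2^{Tn}$ falls have level $n$.
\end{theorem}

\begin{proof}
Fix a rational $\kappa$ as in Lemma \ref{list} for $a=1/32$, and put $\varepsilon=\kappa/4<1/8$. Choose $d\ge2$ with $2^{-(1-T)d}\le\varepsilon$.

\smallskip\noindent\textit{Conditions.}
A condition is a pair $p=(\sigma,M)$, where $M$ is a measure given by an index for computing the values $M(\tau)$ from below. Put $p[\tau]=(\tau,M)$. Call $p$ \textit{good} if $M(\sigma)\le w(\sigma)/4$. The initial condition is $(\lambda,M_0)$, where
\[
 M_0=\tfrac14\sum_x2^{-H(x)}\Lambda_x .
\]
It is good.

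Say that $(\tau,M')$ \textit{fails over} $(\sigma,M)$ if $M'(\tau)>w(\tau)/4$, or if $M(\rho)>w(\rho)$ for some $\rho$ with $\sigma\preceq\rho\preceq\tau$. Failure is an r.e.\ relation, and a condition that does not fail is good.

Let $D(p,n)$ consist of the $\rho\succeq\sigma$ with $\abs\rho\le n$ and $M(\rho)>w(\rho)$, together with the blocks $I$ with $M(I)>\varepsilon w(I)$. So a block is unspoiled exactly when it is $\varepsilon$-clear above $\sigma$. By Lemma \ref{clear}, a good condition has at least two unspoiled blocks. The only parameter is $m=f_e(3n)$, which we regard as divergent if its value is less than $n$.

\smallskip\noindent\textit{The routine in a block $I$.}
Enumerate a prefix-free set $E_\infty$ of extensions of $I$, all of length at least $n+m$, such that $\abs{\Phi_e(\rho)}\ge m$ for $\rho\in E_\infty$ and
\[
 [E_\infty]=\{Z\in[I]\mid\abs{\Phi_e(Z)}\ge m\}.
\]
Let $\chi(\rho)$ be the first $m$ bits of $\Phi_e(\rho)$.

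For each $J\succeq I$ of length $n+m$ we build a measure $\nu_J$, which plays the role of an optimal cover in \cite{M11}. Start with $\nu_J=0$. When some $\rho\succeq J$ enters $E_\infty$, add $x\Lambda_\rho$ to $\nu_J$, where
\[
 x=\min\{2w(\tau)-\nu_J(\tau)\mid J\preceq\tau\preceq\rho\}.
\]
Since $E_\infty$ is prefix-free, $[\rho]$ carried no mass before this step. So a string $\tau\succeq\rho$ receives at most $2w(\rho)2^{\abs\rho-\abs\tau}\le2w(\tau)$. It follows by induction that
\begin{equation}\label{flow}
\begin{gathered}
 \nu_J(\tau)\le2w(\tau)\text{ for all }\tau\succeq J,\\
 \text{each $\rho\in E_\infty$ extending $J$ has a prefix $\tau\succeq J$ with }\nu_J(\tau)=2w(\tau).
\end{gathered}
\end{equation}

In the first pass, announce the conditions $(J,M+\nu_J)$ from left to right, moving on when the current one is found to fail over $p$. If all of them fail, look for a finite $E\subseteq E_\infty$ and a short list $R$ for $(I,E,\chi)$. When they are found, attach $R$ to $I$. In the second pass, announce from left to right the conditions $p[\rho]$ with $\rho\in E$ and $\chi(\rho)\in R$. Again move on when the current one is found to fail over $p$.

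\smallskip\noindent\textit{Claim. In an unspoiled block $I$, the routine stays forever on a condition that does not fail over $p$.}

Suppose that all conditions of the first pass fail. We have $M(I)\le w(I)/4$ and $m\ge n\ge d$. By Lemma \ref{clear}, at least half of the strings $J$ are $1/8$-clear above $I$, and hence above $\sigma$. For each of these, failure means that $\nu_J(J)>w(J)/8$. All these inequalities hold at some finite stage. With the measures $\nu_J$ taken at that stage, put
\[
 \mu=2^{-m}\sum_J\frac{\nu_J}{2w(J)} .
\]
Then $\norm\mu\ge1/32$, and \eqref{flow} gives \eqref{spread}. By Lemma \ref{list} a short list is found, and the second pass begins.

Suppose that all conditions of the second pass fail too. No $\tau$ with $\sigma\preceq\tau\preceq I$ has $M(\tau)>w(\tau)$. So each $\rho\in E$ with $\chi(\rho)\in R$ has a prefix $\tau\succeq I$ with $M(\tau)>w(\tau)/4$. The minimal such $\tau$ form a prefix-free cover $G$. Then $\kappa w(I)<w(G)\le4M(I)$, so $I$ is spoiled. This contradiction proves the claim.

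\smallskip\noindent\textit{Randomness.}
If $I$ is unspoiled, then $p[I]$ does not fail over $p$. By the claim, Lemma \ref{scheme} (iii) and induction, every $p_e=(\sigma_e,M_e)$ is good, and $p_{e+1}$ does not fail over $p_e$. Since $M_0\le M_1\le\cdots$, it follows that
\begin{equation}\label{light}
 M_e(\tau)\le w(\tau)\quad\text{for every prefix $\tau$ of $X$ that extends $\sigma_e$.}
\end{equation}
For $e=0$ this gives $H(\tau)\ge T\abs\tau-2$ for every prefix $\tau$ of $X$. So $X$ is not eventually constant, and it is the expansion of a $T$-random real $\alpha\in(0,1)$.

\smallskip\noindent\textit{Computations from $\alpha$.}
Suppose that the parameter $m$ of the permanent strategy $\mathcal S_e$ converges. If the strategy ends in a first pass, then \eqref{flow} and \eqref{light}, applied to $M_{e+1}$, show that $X\notin[E_\infty]$. Hence $\abs{\Phi_e(X)}<m$. If it ends in a second pass, then $\Phi_e(X)$ extends a member of $R$.

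Let $y$ be computable from $X$, and let $f$ be increasing and total recursive. Choose a large $e$ with $\Phi_e(X)=y$ and $f_e=f$. The parameter converges, since $f(3n)\ge3n$, and the strategy must end in a second pass. By \eqref{compress}, $f$ does not witness a $T$-surplus for $y$.

For lowness, given $i$, compute an $e$ such that $f_e$ is the identity and $\Phi_e(Z)$ is $000\cdots$ if $i$ belongs to the jump of $Z$, and empty otherwise. Then $i$ belongs to the jump of $X$ exactly when $\mathcal S_e$ ends in a second pass. The oracle $\jump$ can decide this.

\smallskip\noindent\textit{Falls.}
Every measure $M$ that occurs in the construction, even in a condition that is not good, is $M_0$ plus measures $\nu_J$ from strategies of distinct levels. So $\norm M\le1/4+\sum_{n\ge1}2\cdot2^{-Tn}\le2A$. Each $\rho\in D(p,n)$ has $M(\rho)>\varepsilon w(\rho)$. Therefore
\[
 \#D(p,n)\le\sum_{j\le n}2A\,2^{Tj}/\varepsilon\le2A^2\,2^{Tn}/\varepsilon .
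\]
Now \eqref{returns} and Lemma \ref{scheme} (ii) give the required bound.
\end{proof}

\subsection{The example at the threshold}

The preceding construction allows about $2^{Tn}$ falls of size $2^{-n}$ at each level used, so the sum of their $T$-th powers may diverge. For wtt-reductions we can use one set $D$, with $w(D)$ finite, for all strategies.

\begin{theorem}\label{wtt}
Let $N$ be an infinite recursive set. There is a $T$-random real $\alpha\in(0,1)$ that wtt-computes no real with a $T$-surplus and has a computable rational approximation with the following property. Each nonzero fall $d_s$ has a level $n(s)\in N$ with $d_s\le2^{-n(s)}$, and $\sum2^{-Tn(s)}<\infty$.
\end{theorem}

\begin{proof}
Fix a rational $S\in(T,1)$. Let $B=\{x\mid H(x)<T\abs x-1\}$, so that $w(B)\le1/2$. Put
\[
 b(\tau)=\sum_{x\in B,\ x\succeq\tau}2^{-S(\abs x-\abs\tau)},\qquad
 D=\{\tau\mid b(\tau)>1/2\}.
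\]
The set $D$ is r.e.\ and contains $B$. It does not contain $\lambda$, since $b(\lambda)\le w(B)$. Moreover,
\[
 w(D)\le2\sum_\tau w(\tau)b(\tau)
 =2\sum_{x\in B}w(x)\sum_{j\le\abs x}2^{-(S-T)(\abs x-j)}<\infty .
\]

Call a string \textit{good} if it has no prefix in $D$. Let $\sigma$ be good, and let $G$ be the set of its minimal extensions in $D$. Then
\[
 \tfrac12\sum_{\tau\in G}2^{-S(\abs\tau-\abs\sigma)}\le b(\sigma)\le\tfrac12 .
\]
The members of $G$ extend $\sigma$ properly, so $\Lambda_\sigma([G])\le2^{S-1}$. Fix a positive rational $a\le1-2^{S-1}$. We have shown that
\begin{equation}\label{plenty}
 \text{at least a fraction $a$ of the extensions of a good string, of any given length, are good.}
\end{equation}
Fix a rational $\kappa$ as in Lemma \ref{list} for this $a$. Choose $d$ with $a2^d\ge2$, and an integer $K\ge1$ such that
\begin{equation}\label{K}
 a\kappa\,2^{(1-T)Kn-n}>w(D)\qquad\text{for all }n\ge1 .
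\end{equation}

\smallskip\noindent\textit{Conditions.}
A condition is a string, which is its own stem, and $p[\tau]=\tau$. Let $D(p,n)=\{\tau\in D\mid\abs\tau\le n\}$. So a block is unspoiled exactly when it is good. By \eqref{plenty}, a good condition has at least two good blocks. The parameters are $m=f_e(3Kn)$ and $l=\max\{u_e(m),Kn\}$.

\smallskip\noindent\textit{The routine in a block $I$.}
In the first pass, announce the extensions $\rho$ of $I$ of length $l$ from left to right. Move on when $\rho$ is found not to be good, or when $\Phi_e(\rho)$ is found to have at least $m$ bits. In the latter case put $\rho$ into a set $E$, and let $\chi(\rho)$ be the first $m$ of these bits.

Suppose that this pass is completed. For $J\succeq I$ of length $Kn$, let $E_J$ be the set of extensions of $J$ in $E$. Whenever $\Lambda_J([E_J])\ge a$, the restriction of $\Lambda_J$ to $[E_J]$ satisfies the hypotheses of Lemma \ref{list} above $J$. For each such $J$, find a short list $R_J$ for $(J,E_J,\chi)$ and attach it to $J$. In the second pass, announce from left to right all $\rho\in E_J$ with $\chi(\rho)\in R_J$, for all these $J$. Move on when the current string is found not to be good.

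\smallskip\noindent\textit{Claim. In a good block $I$, the routine stays forever on a good string.}

This is clear if the first pass is not completed. Otherwise $E$ contains every good extension of $I$ of length $l$. By \eqref{plenty}, every good $J$ receives a list, and there are at least $a2^{Kn-n}$ good strings $J$. Suppose that no string of the second pass is good. Then for each good $J$, the extensions of $J$ in $D$ cover $E_J\cap\chi^{-1}(R_J)$. Their total weight therefore exceeds $\kappa2^{-TKn}$. Summing over $J$ contradicts \eqref{K}, and the claim follows.

\smallskip\noindent\textit{Verification.}
By the claim and Lemma \ref{scheme} (iii), every $p_e$ is good. So $X$ has no prefix in $B$, and it is the expansion of a $T$-random real $\alpha\in(0,1)$.

Suppose that $\alpha$ wtt-computes $y$ by $\Phi$ and $u$, and let $f$ be increasing and total recursive. Choose a large $e$ with $(\Phi_e,f_e,u_e)=(\Phi,f,u)$. The permanent strategy $\mathcal S_e$ cannot end in a first pass, because $\Phi(\alpha_l)$ has at least $m$ bits. So $y_m$ lies in some list $R_J$. By \eqref{compress}, $f$ does not witness a $T$-surplus for $y$.

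Finally, \eqref{returns} and Lemma \ref{scheme} (ii) give
\[
 \sum2^{-Tn(s)}\le\sum_n2^{-Tn}\bigl(1+\#\{\tau\in D\mid\abs\tau\le n\}\bigr)\le A\,(1+w(D)).\qedhere
\]
\end{proof}

\section{Some results on differences of r.e.\ reals}\label{differences}

Condition (iii) of Theorem \ref{tadaki} presents the $T$-random r.e.\ reals as sums $\beta+\Omega_V(T)$. We now look at the corresponding differences.

\begin{theorem}\label{diff}
Let $\gamma$ be an r.e.\ real, and let $\mathcal D(\gamma)$ be the class of $T$-random reals of the form $\beta-\gamma$ with $\beta$ r.e.
\begin{enumerate}
\item If $H(\gamma_n)-Tn\to-\infty$, then every member of $\mathcal D(\gamma)$ is r.e.
\item If $\gamma$ is $T$-convergent, then every member of $\mathcal D(\gamma)$ is Turing complete.
\item If $\gamma$ is $T$-random, then some member of $\mathcal D(\gamma)$ wtt-computes no real with a $T$-surplus.
\item If $\gamma$ has a $T$-surplus, then some member of $\mathcal D(\gamma)$ is low and computes no real with a $T$-surplus.
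\end{enumerate}
\end{theorem}

\begin{proof}
Let $\{b_s\}$ and $\{g_s\}$ be computable, increasing approximations to $\beta$ and $\gamma$. The falls of $\{b_s-g_s\}$ are at most $g_{s+1}-g_s$. So (i) follows from Lemma \ref{overshoot} with $k=0$, and (ii) follows from Theorem \ref{positive} with $h(x)=x^T$.

(iii) We may assume that $0<\gamma<1$. Take $\alpha$ from Theorem \ref{wtt}, and put $\delta=\sum_s(d_s+2^{-s})$. Then $\delta$ is $T$-convergent and $\alpha+\delta$ is r.e. By Theorem \ref{tadaki}, $\gamma-q\delta$ is r.e.\ for some rational $q>0$. By decreasing $q$, we may take $q=2^{-j}$ with $j\in\N$. Then
\[
 \beta=q(\alpha+\delta)+(\gamma-q\delta)
\]
is r.e. The real $\beta-\gamma=2^{-j}\alpha$ has the expansion of $\alpha$ preceded by $j$ zeros, so it has the required properties.

(iv) Let $f$ witness the surplus of $\gamma$. Take $\alpha$ from Theorem \ref{turing}, with $N$ the range of $f$. Since $\alpha+\sum d_s$ is r.e., it suffices to show that $\gamma-\sum d_s$ is r.e. We use the method of Ku\v{c}era and Slaman \cite{KS01}.

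Fix $k_0\ge2$. Let $d_s'=d_s$ if $d_s$ has level $f(k)$ with $k\ge k_0$, and let $d_s'=0$ otherwise. The two sequences differ in finitely many terms. Put $j_0=0$, and let $j_{s+1}$ be the least $j$ with $g_j>g_{j_s}+d_s'$. If all $j_s$ exist, then $g_{j_s}-\sum_{t<s}d_t'$ increases to $\gamma-\sum d_s'$, and we are done.

Suppose that $j_s$ exists and $j_{s+1}$ does not. Then $d_s'$ has some level $n=f(k)$ with $k\ge k_0$, and $g_{j_s}<\gamma\le g_{j_s}+2^{-n}$. So $\gamma_n$ is determined by $k_0$, $k$, the position of $s$ among the at most $C2^{Tn}$ falls of level $n$, and $O(1)$ further bits. Thus
\[
 Tn+k\le H(\gamma_n)\le Tn+4\log_2k+O(1),
\]
with a constant independent of $k_0$. This is impossible when $k_0$ is large.
\end{proof}

\begin{corollary}\label{omega}
Let $V$ be an optimal computer and let $S\in(0,1]$ be computable. Consider the $T$-random reals of the form $\beta-\Omega_V(S)$ with $\beta$ r.e.
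\begin{enumerate}
\item If $S<T$, all of them are r.e.
\item If $S=T$, all of them are Turing complete, but some are not wtt-complete.
\item If $S>T$, one of them is low and computes no real with a $T$-surplus.\qed
\end{enumerate}
\end{corollary}

The last transition needs no increase in the compression rate. In \cite[Theorem 6.2]{T08}, Tadaki showed that
\[
 \eta=\sum_{p\in\Dom U}\abs p\,2^{-\abs p/T}
\]
is r.e., has compression rate $T$, and is not $T$-convergent.

\begin{corollary}
There is an r.e.\ real $\beta$ such that $\beta-\eta$ is $T$-random, is low, and computes no real with a $T$-surplus.
\end{corollary}

\begin{proof}
We follow an argument of \cite{T09}. From $\eta_n$ we can find a stage after which every newly halting program $p$ satisfies $\abs p2^{-\abs p/T}<2^{1-n}$. Such a $p$ has $\abs p>T(n-1)+T\log_2\abs p$, and hence $\abs p\ge Tn+T\log_2n-O(1)$. The first string not output by that stage is computable from $\eta_n$ and has at least this complexity. So $H(\eta_n)\ge Tn+T\log_2n-O(1)$. Thus $\eta$ has a $T$-surplus, and Theorem \ref{diff} (iv) applies.
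\end{proof}

\section{Concluding remarks}\label{conclusion}

For computable $T\in(0,1)$, Theorem \ref{main} settles, for every gauge, whether the $T$-random reals that are r.e.\ up to that gauge must be r.e., wtt-complete or Turing complete.

The example $\alpha$ of Theorem \ref{main} (iii) cannot be strengthened in two natural ways. First, Lemma \ref{touch} forces $H(\alpha_n)-Tn\to\infty$. So the function $f$ in the definition of a surplus cannot be allowed to be $\jump$-computable. Second, the complexity of $\alpha$ cannot be kept near $Tn$. Bienvenu, Doty and Stephan \cite[Theorem 2.5]{BDS09} showed that a real with lower and upper compression rates $r$ and $R>0$ computes reals of lower rate at least $r/R-\varepsilon$, for every $\varepsilon>0$. Hence $\limsup_nH(\alpha_n)/n=1$.

Theorem \ref{diff}, unlike Theorem \ref{main}, gives only sufficient conditions. We have not determined for exactly which individual r.e.\ reals $\gamma$ all members of $\mathcal D(\gamma)$ are Turing complete.

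\end{document}
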